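# Adaptivity without Selection in Random Feature Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive random feature methods draw $M$ candidate features and use the data to keep $D$ of them. We determine how much this can gain over features fixed before any data are seen. For the Gaussian kernel on bounded inputs, we construct $D\,M^{o(1)}$ data-independent Fourier features that match the risk of the best $D$-subset of the pool with polynomially bounded weights, even when an oracle picks the subset. The guarantee holds for each data distribution, in every dimension and at every bag size. The features have the usual marginal law but are drawn in low-rank blocks. This dependence is essential: independent sampling can need $M/\log^3M$ features to match a single selected one. A matching lower bound shows that the smallest possible overhead is $M^{\Theta(\log\log\log M/\log\log M)}$. Among radial kernels that are positive definite in every dimension, the overhead is subpolynomial exactly when the kernel is an entire function of the squared distance. The main tool is a covering theorem for Gaussian samples, proved with hypercontractivity and the Park–Pham threshold theorem.

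## 1 Introduction

A representation can be fixed in advance or fitted to the task. Random features are the standard example of the first kind (Rahimi and Recht, 2007). They suit distribution regression, where each input is a bag of instances (Szabó et al., 2016), because a bag can be summarized in one pass by its average feature vector.

Features drawn without looking at the task may be wasted on it. Many methods therefore draw a large pool and keep a small part, guided by the responses (Sinha and Duchi, 2016; Shahrampour et al., 2018), by leverage scores (Li et al., 2021), or by the kernel matrix (Agrawal et al., 2019). Wang, Liu and Ding (2026) bring this idea to bags. They analyze Random Feature Distribution Regression (RaDR) and propose an adaptive version, A-RaDR, which keeps the $D$ candidates with the largest trace scores. Their experiments use the Gaussian embedding kernel and show quickly diminishing returns from larger pools. They leave open how the selection criterion and the pool size affect the risk.

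We study this question for all criteria at once. The benchmark is an oracle that knows the data distribution and takes the best $D$ of the $M$ candidates. We ask how many data-independent features are needed to match it on every problem. The obvious answer is about $M$, and for independent features it is nearly correct. With suitably dependent features, the answer for the Gaussian kernel is close to $D$. There are three contributions.

1. In Section 3, we introduce *block random features* and prove that $D\,M^{o(1)}$ of them match the oracle (Theorem 1). No source, capacity or sparsity condition is used. Risk bounds for regression and classification follow.

2. In Section 4.1, we show that independent features cannot do this (Proposition 3). Two samplers with identical marginals can need $M^{o(1)}$ and $M^{1-o(1)}$ features on the same problem.

3. In Sections 4.2 and 4.3, we prove a matching lower bound for all data-independent linear representations (Theorem 4). We then identify the input radii and the radial kernels for which selection has no polynomial advantage (Theorem 5).

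## 2 Problem Setup and Prior Results

### 2.1 Notation

Throughout, $M$ is the pool size, $D\le M$ is the feature budget, $n$ is the number of training bags, and $L=\log M$. We write $|\cdot|$ for the Euclidean norm, $\mathbb S^{J-1}$ for the unit sphere in $\mathbb R^J$, and
$$\varphi(h)=\frac{\log\log h}{\log h}.$$

### 2.2 Random features of bags

A *problem of radius $R$* is the law of a pair $(\mathbb Q,y)$, where $\mathbb Q$ is a random probability measure on $\{x\in\mathbb R^d:|x|\le R\}$ and $|y|\le1$. We take $R\ge1$. The input $\mathbb Q$ may be a latent distribution or the empirical measure of a bag of any size. Bags of size one give ordinary regression on vectors. For a predictor $f$, put $\|f\|^2=\mathbb Ef(\mathbb Q)^2$ and $\mathcal R(f)=\mathbb E(y-f(\mathbb Q))^2$.

By Schoenberg (1938), a continuous normalized radial kernel that is positive definite in every dimension has the form
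$$k(x,x')=\psi(|x-x'|^2),\qquad \psi(u)=\mathbb E\,e^{-\sigma^2u/2},$$
for a random scale $\sigma\ge0$. We use "radial kernel" in this sense. The Gaussian kernel has $\sigma\equiv1$, so $R$ is measured in bandwidths.

A random feature is a pair $\eta=(\omega,b)$ with $\omega=\sigma g$, where $\sigma$, $g\sim\mathcal N(0,I_d)$ and $b\sim\mathrm{Unif}[0,2\pi]$ are independent. Its value on an input is
$$z_\eta(\mathbb Q)=\sqrt2\int\cos(\omega^\top x+b)\,d\mathbb Q(x).$$

### 2.3 The selection oracle

The pool consists of $M$ independent features. For a tuple $S$ of $D$ distinct pool indices, let $z_S(\mathbb Q)\in\mathbb R^D$ collect their values. A predictor applies a *head* $F:\mathbb R^D\to\mathbb R$ to $z_S$.

**Assumption 1.** Fix $A\ge1$. The criterion $\Phi$ takes values in $[0,\infty)$ and satisfies $|\Phi(f)-\Phi(f')|\le\|f-f'\|$. The class of heads $\mathcal F$ is nonempty, carries a penalty $\mathrm{pen}:\mathcal F\to[0,\infty)$, and satisfies $|F(u)-F(v)|\le M^A\|u-v\|_\infty$ for all $F\in\mathcal F$.

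Both $\sqrt{\mathcal R}$ and the hinge risk are admissible criteria. Linear heads with $\|w\|_1\le M^A$ are admissible. These include ridge and SVM fits on the embedding $D^{-1/2}z_S$ with penalty $\lambda|\beta|^2$ and $\lambda\ge M^{-2A}$. Heads of polynomially bounded norm for a Gaussian distribution kernel are also admissible.

The oracle value is
$$\mathrm{OPT}=\min_S\ \inf_{F\in\mathcal F}\ \{\Phi(F\circ z_S)+\mathrm{pen}(F)\}.\tag{1}$$
It is a lower bound for every selection rule, whatever score, data or computation the rule uses.

### 2.4 Existing comparisons

Leverage-score sampling reproduces kernel ridge regression with a number of features governed by the effective dimension (Bach, 2017; Rudi and Rosasco, 2017; Avron et al., 2017). Ahle et al. (2020) obtain comparable spectral guarantees with data-independent sketches of the Gaussian kernel on bounded data. These results compete with the kernel. The subset in (1) is tailored to one target and can be much smaller than the effective dimension.

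Malach et al. (2020) relate neuron pruning to random features, but their comparison model is as wide as the unpruned pool. Dependent frequencies have been used to reduce the variance of kernel estimates (Yu et al., 2016), and Reid et al. (2025) observe that this need not improve prediction. We know of no earlier data-independent construction that matches (1) on every problem with substantially fewer than $M$ features.

## 3 Block Random Feature Distribution Regression

We first give the construction, then state its guarantee and its consequences. All proofs are in Appendix A.

### 3.1 Block random features

Let $s_M$ be the smallest $s\ge1$ with $\mathbb P(\sigma>s)\le M^{-2}$. For the Gaussian kernel, $s_M=1$. Put $h=L/(s_MR)^2$ and
$$q=\lceil\log h\rceil,\qquad J=\lceil8q^7L\rceil,\qquad K=\lceil L^3M^{6/q}D\rceil,$$
$$m=\Big\lceil\frac{6(A+1)L}{\log h}\Big\rceil,\qquad p=2\binom{J+1+m}{m},\qquad T=\lceil32pL\rceil.\tag{2}$$

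> **Algorithm 1 (block features for the Gaussian kernel).**
> 1. Draw $G_1,\dots,G_K\in\mathbb R^{d\times J}$ with independent $\mathcal N(0,1)$ entries.
> 2. For $l\le K$ and $a\le T$, independently draw $t_{la}\sim\mathrm{Unif}(\mathbb S^{J-1})$ and $b_{la}\sim\mathrm{Unif}[0,2\pi]$.
> 3. Return the $D'=KT$ features $(G_lt_{la},b_{la})$.

Each returned feature has exactly the law used by RaDR, so the kernel estimate remains unbiased. The only change is that the frequencies in a block lie in a common subspace of dimension at most $J$.

For a general radial kernel, draw $t_{la}$ from $\mathbb S^{J}\subset\mathbb R^{J+1}$ and use the frequency $s_M[G_l,\,0]\,t_{la}$, where a zero column is appended to $G_l$. This variant does not preserve the marginal law. In both cases, $z_\Omega(\mathbb Q)\in\mathbb R^{D'}$ denotes the vector of block features.

### 3.2 Risk analysis

**Theorem 1.** *There are constants $C$ and $h_0$, depending only on $A$, with the following property. If $h\ge h_0$, then for all $d$ and all $D\le M$,*
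$$D'\le D\,M^{C\varphi(h)}.$$
*Moreover, fix any problem of radius $R$ and any $(\Phi,\mathcal F,\mathrm{pen})$ satisfying Assumption 1. With probability at least $1-5/M$ over the pool and the block features, there exist $F\in\mathcal F$ and $W\in\mathbb R^{D\times D'}$ with $\|W\|_{\mathrm{op}}\le1$ such that*
$$\Phi(F\circ Wz_\Omega)+\mathrm{pen}(F)\le\mathrm{OPT}+M^{-A}.$$

For the Gaussian kernel and fixed $R$, the overhead $D'/D$ is $M^{O(\log\log\log M/\log\log M)}$. For linear heads, $F\circ W$ is again linear, so a learner never has to find $W$. For nonlinear heads, the theorem asserts only that a suitable $W$ exists.

The proof has two parts. First, $M^{o(1)}$ features from a block approximately span every feature with frequency in $G_l\mathbb S^{J-1}$. Second, about $D$ such sets of frequencies offer all the choices that the pool offers. The second part is the following statement about Gaussian samples.

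**Theorem 2 (covering).** *Let $M$ exceed an absolute constant, let $D\le M$, and let $q\ge2$, $J\ge8q^7L$ and $K\ge L^3M^{6/q}D$ be integers. Let $E\subset(\mathbb R^d)^D$ be open. Suppose that, with probability at least $1/M$, a sample of $M$ independent standard Gaussian vectors contains a tuple in $E$ with distinct indices.*

*Then, with probability at least $1-1/M$, independent standard Gaussian matrices $G_1,\dots,G_K\in\mathbb R^{d\times J}$ admit distinct indices $l_1,\dots,l_D$ and unit vectors $t_1,\dots,t_D$ such that*
$$(G_{l_1}t_1,\dots,G_{l_D}t_D)\in E.$$

Klartag and Regev (2011) used hypercontractivity to show that a random subspace samples one small set well, and our argument builds on that idea. The additional difficulty is that $E$ can tie all $D$ vectors together and can have measure about $M^{-D}$. We handle this with the Park–Pham theorem.

### 3.3 The no-loss regime for regression

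Take $n$ independent training pairs from the problem, independent of the features, and put $z_i=z_\Omega(\mathbb Q_i)$. We use the least-squares predictor of Forster and Warmuth (2002). At a test vector $z$, it is
$$\widehat f_\Omega=(1-z^\top\Sigma^\dagger z)\,z^\top\Sigma^\dagger\sum_{i=1}^ny_iz_i,\qquad\Sigma=zz^\top+\sum_{i=1}^nz_iz_i^\top.$$

**Corollary 1.** *Let $h\ge h_0$. Let $\widehat f=w^\top z_S$, where $S$ and $w$ depend arbitrarily on the pool, the training data and the problem, and $\|w\|_1\le M^A$. Then*
$$\mathbb E\,\mathcal R(\widehat f_\Omega)\le\mathbb E\,\mathcal R(\widehat f)+\frac{2D'}{n+1}+\frac8M.$$

Consider A-RaDR with the Gaussian embedding kernel, the linear distribution kernel and fixed $R$. Suppose its pool size and $1/\lambda$ are at most $n^a$, with $a\ge1$. Enlarging the pool only helps the oracle, so we may take $M=\lceil n^a\rceil$. For every score matrix, block features then attain the risk of A-RaDR up to an additive $D\,n^{-1+o(1)}$.

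For bags of size $N$, they need $nND\,n^{o(1)}$ feature evaluations, whereas scoring a pool of size $M$ needs $nNM$. They can also be accumulated from a stream before any response is known.

### 3.4 Binary classification

Let $y\in\{-1,1\}$, let $\mathcal R_{\mathrm h}(f)=\mathbb E(1-yf(\mathbb Q))_+$, and put $\gamma=D'/D$.

**Corollary 2.** *Let $h\ge h_0$ and $\lambda\ge M^{-2A}$. Let $\widehat f$ be the linear SVM on $D'^{-1/2}z_\Omega$ with penalty $(\lambda/\gamma)|\beta|^2$. Then*
$$\mathbb E\,\mathcal R_{\mathrm h}(\widehat f)\le\mathbb E\min_{S,\beta}\big\{\mathcal R_{\mathrm h}(D^{-1/2}\beta^\top z_S)+\lambda|\beta|^2\big\}+\frac{4\gamma}{\lambda n}+\frac6M.$$

Up to the factor $\gamma$ and the last term, this is the standard guarantee for an SVM that is handed the oracle's features. It remains informative when $D>n$.

## 4 The Value of Adaptivity

### 4.1 Independent features do not suffice

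**Proposition 3.** *For the Gaussian kernel and all large $M$, there is a problem of radius $1$ with the following properties, where $C$ is an absolute constant.*

1. *With probability at least $1-1/M$, a single pool feature with weight at most $M$ has risk at most $C/L^2$.*
2. *With probability at least $1-C/L$, every linear combination of $\lfloor M/L^3\rfloor$ independent features has risk at least $1/10$.*

The example is a multi-instance problem in which positive bags contain a rare witness. By Theorem 1 with $D=1$, a set of $M^{o(1)}$ block features admits a linear predictor of risk $O(L^{-2})$ on it.

### 4.2 A lower bound for all label-free representations

**Theorem 4.** *There are absolute constants $c,h_0>0$ with the following property. Suppose that $s\ge1$, that $\mathbb P(s\le\sigma\le2s)\ge M^{-1/4}$, and that $h:=L/(sR)^2\ge h_0$. Then there are $d$, $D\le M$ and a finite family of problems of radius $R$, all with the same input law, such that:*

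1. *For each problem, with probability at least $3/4$, some $w^\top z_S$ with $\|w\|_1\le M$ has risk at most $1/16$.*
2. *Let $V$ be a random linear space of functions of $\mathbb Q$, of dimension at most $D\,M^{c\varphi(h)}$, whose law is the same for all the problems. For some problem, $\inf_{f\in V}\mathcal R(f)\ge1/2$ with probability at least $3/4$.*

*The inputs may be taken to be distributions, or bags of any size $N\ge M^3$.*

The space $V$ may depend on the input law. The bound therefore also covers linear predictors on features selected by leverage scores or by distribution variance.

### 4.3 The adaptivity gap

**Definition 1.** The *adaptivity gap* $\Gamma(M,R)$ of a kernel is the infimum of the numbers $\Gamma$ with the following property. For every $d$ and $D\le M$, there is a random linear space $V$ of dimension at most $\Gamma D$, drawn independently of the pool and without knowledge of the problem, such that every problem of radius $R$ satisfies
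$$\inf_{f\in V}\sqrt{\mathcal R(f)}\le\min_S\min_{\|w\|_1\le M}\sqrt{\mathcal R(w^\top z_S)}+\frac1M$$
with probability at least $3/4$.

**Theorem 5.**

1. *For the Gaussian kernel, there are absolute constants $c,C,h_0>0$ such that, whenever $h=(\log M)/R^2\ge h_0$,*
$$M^{c\varphi(h)}\le\Gamma(M,R)\le M^{C\varphi(h)}.$$
*For radii $R_M\ge1$, we have $\Gamma(M,R_M)\le M^{o(1)}$ if and only if $R_M^2=o(\log M)$.*

2. *For a radial kernel and fixed $R\ge1$, we have $\Gamma(M,R)\le M^{o(1)}$ if and only if $\psi$ extends to an entire function.*

Thus selection has a polynomial advantage, along a sequence of pool sizes, for the Laplace, Matérn, Cauchy and inverse multiquadric kernels. For the Gaussian kernel at fixed radius, its largest advantage exceeds every power of $\log M$ and is smaller than every power of $M$.

## 5 Discussion and Conclusion

For the Gaussian kernel on bounded inputs, any polynomial saving in features from pool selection can also be obtained by changing the joint law of the features, without data. The remaining advantage has the order given by Theorem 5, and the lower bound shows that it comes from using the responses.

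The results are asymptotic. The constant $h_0$ is very large and $\varphi$ decays slowly, so the parameters in (2) are not a practical recommendation. Nothing here conflicts with the gains that Wang, Liu and Ding report at small budgets. The results also do not cover methods that move the frequencies by optimization. It remains open whether blocks of moderate rank help in practice, and whether the lower bound holds for bags of bounded size.

## Appendix A: Technical Details

### A.1 Auxiliary results

We use the following published facts.

**(F1) Hypercontractivity** (Nelson, 1973). Let $\mathsf T_\varrho f(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}\,\xi)$ with $\xi$ standard Gaussian. If $1<r\le q$ and $\varrho^2\le(r-1)/(q-1)$, then $\|\mathsf T_\varrho f\|_q\le\|f\|_r$ under the standard Gaussian measure.

**(F2) Thresholds** (Park and Pham, 2024, Theorem 1.1). Let $\mathcal I$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have size at most $D$. Call $\mathcal I$ *$u$-small* if there is a family $\mathcal G$ with $\sum_{g\in\mathcal G}u^{|g|}\le1/2$ such that every member of $\mathcal I$ contains a member of $\mathcal G$. There is an absolute constant $C_0\ge1$ such that, if $\mathcal I$ is not $u$-small and $v=C_0u\log_2(2D)\le1$, then keeping each element independently with probability $v$ gives a member of $\mathcal I$ with probability at least $1/2$.

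**(F3) Matrix Chernoff bound** (Tropp, 2012). Let $e_1,\dots,e_T\in\mathbb R^{p'}$ be i.i.d., with $\mathbb Ee_ae_a^\top=I$ and $|e_a|^2\le p'$. Then $T^{-1}\sum_ae_ae_a^\top\succeq I/2$ except with probability $p'e^{-T/(8p')}$.

**(F4) Concentration.** For independent uniform $t,t'\in\mathbb S^{J-1}$, we have $\mathbb P(|t^\top t'|>u)\le2e^{-Ju^2/2}$. For $g\sim\mathcal N(0,I_J)$, we have $\mathbb P(|g|>2\sqrt J)\le e^{-J/2}$.

**(F5) Regularized risk** (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Suppose the loss is convex and $\rho$-Lipschitz in $\beta$. Then the empirical minimizer with penalty $\lambda|\beta|^2$ has expected risk at most $\inf_\beta\{\mathrm{risk}(\beta)+\lambda|\beta|^2\}+2\rho^2/(\lambda n)$.

### A.2 Proof of the covering theorem

All densities and norms in this subsection refer to standard Gaussian measures. The first lemma shows that hiding each selected vector in a block reduces a density bound $M^2$ to a moment bound of order $M^{2/q}$.

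**Lemma 1.** *Let $f$ be a probability density on $(\mathbb R^d)^D$ whose marginals satisfy $f_I\le M^{2|I|}$ for all $I\subset\{1,\dots,D\}$. Let $q\ge2$ and $J\ge8q^7L$ be integers, and define*
$$Z(G_1,\dots,G_D)=\mathbb E_t\,f(G_1t_1,\dots,G_Dt_D),$$
*where the $t_j$ are independent and uniform on $\mathbb S^{J-1}$. Then $Z$ is a probability density, and its marginals satisfy $\|Z_I\|_q\le\kappa^{|I|}$ with $\kappa=(2M^2)^{1/q}$.*

*Proof.* For fixed unit $t_j$, the vectors $G_jt_j$ are independent standard Gaussians. Hence $Z$ is a density and $Z_I=\mathbb E_tf_I((G_jt_j)_{j\in I})$. Put $s=|I|$ and $H=M^2$. With independent copies $t^1,\dots,t^q$ of $t$ and $X_j^a=G_jt_j^a$,
$$\mathbb EZ_I^q=\mathbb E_t\,\mathbb E_G\prod_{a=1}^qf_I(X_I^a).$$
Call $j\in I$ *bad* if $|\langle t_j^a,t_j^{a'}\rangle|>q^{-3}$ for some $a\ne a'$. These events are independent over $j$. By (F4), each has probability at most
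$$q^2e^{-J/(2q^6)}\le q^2M^{-4q}\le H^{-q}.$$

Fix the $t_j^a$, let $B$ be the set of bad indices, and put $\varrho=1/q$. For $j\in I\setminus B$, the Gram matrix of $t_j^1,\dots,t_j^q$ equals $(1-\varrho^2)I_q+\varrho^2C_j$. Here $C_j$ has unit diagonal and off-diagonal entries of size at most $1/q$, so it is positive semidefinite. We may therefore realize
$$X_j^a=\varrho Y_j^a+\sqrt{1-\varrho^2}\,\xi_j^a\qquad(j\in I\setminus B).$$
The $\xi_j^a$ are independent standard Gaussians, independent of the $Y_j^a$. Each $Y^a=(Y_j^a)_{j\in I\setminus B}$ is standard Gaussian, although $Y^1,\dots,Y^q$ may be dependent. All these variables are independent of $(X_B^a)_a$.

Condition on $(X_B^a)_a$ and set $g_a=f_I(X_B^a,\cdot)$. Almost surely,
$$\|g_a\|_1=f_B(X_B^a)\le H^{|B|},\qquad\|g_a\|_\infty\le H^s.$$
With $r=1+1/q$, it follows that
$$\|g_a\|_r\le\|g_a\|_1^{1/r}\|g_a\|_\infty^{1-1/r}\le H^{|B|+s/q}.$$
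Integrate out the $\xi_j^a$, then apply Hölder's inequality and (F1). The conditional expectation of the product is
$$\mathbb E\prod_a(\mathsf T_\varrho g_a)(Y^a)\le\prod_a\|\mathsf T_\varrho g_a\|_q\le\prod_a\|g_a\|_r\le H^{q|B|+s}.$$
Averaging over $t$ gives $\mathbb EZ_I^q\le H^s(1+H^qH^{-q})^s=(2H)^s$. ∎

The next lemma is an $L^q$ form of the spread principle of Frankston et al. (2021).

**Lemma 2.** *Let $U\subset(\mathbb R^{d\times J})^D$ be open. Let $Z$ be a probability density vanishing outside $U$, with $\|Z_I\|_q\le\kappa^{|I|}$ for all $I$. Put $\Lambda=(4D\kappa)^{q/(q-1)}$. With probability at least $1/4$, a sample of $\lceil8C_0\Lambda\log_2(2D)\rceil$ independent standard Gaussian matrices contains a tuple in $U$ with distinct indices.*

*Proof.* Remove from $U$ the closed null set of tuples with two equal entries. Using the normal distribution function in each coordinate, identify $\mathbb R^{d\times J}$ with an open unit cube under the uniform measure. Partition the cube into $n_c$ equal dyadic cells.

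Call a tuple of cells *good* if its product lies in $U$. The cells of a good tuple are distinct. Since $U$ is open, the union of good products increases to $U$ under refinement. Choose $n_c$ so large that this union has $Z$-probability at least $1/2$, and that $u=\Lambda/n_c$ satisfies $v:=C_0u\log_2(2D)\le1/2$.

Let $\mathcal I$ consist of the sets of cells that contain all entries of some good tuple. Suppose that $\mathcal I$ is $u$-small, with cover $\mathcal G$. Then $\emptyset\notin\mathcal G$, and $\mathcal G$ has at most $u^{-s}$ members of size $s$. Let $A_s$ be the union of the products of these members, taken in all orders. Its measure is at most
$$s!\,u^{-s}n_c^{-s}=s!\,\Lambda^{-s}.$$
Every good product projects into $A_{|I|}$ on some nonempty set $I$ of coordinates. A union bound and Hölder's inequality give
$$\frac12\le\sum_{s=1}^D\binom Ds\kappa^s\big(s!\,\Lambda^{-s}\big)^{1-1/q}\le\sum_{s\ge1}\Big(\frac{D\kappa}{\Lambda^{1-1/q}}\Big)^s=\frac13,$$
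a contradiction. So $\mathcal I$ is not $u$-small.

A Poisson sample of mean size $2vn_c$ occupies the cells independently, each with probability $1-e^{-2v}\ge v$. By (F2), it contains a tuple in $U$ with probability at least $1/2$. By Markov's inequality, its size exceeds $8vn_c=8C_0\Lambda\log_2(2D)$ with probability at most $1/4$. ∎

*Proof of Theorem 2.* Condition on the sample containing a tuple in $E$, and let $\nu$ be the law of the first such tuple in lexicographic order of indices. Any $s\ge1$ of its coordinates form one of at most $M^s$ ordered subsamples. The conditioning multiplies probabilities by at most $M$. Hence the marginals of $\nu$ of order $s$ have densities at most $M^{s+1}\le M^{2s}$.

Choose a density $f$ of $\nu$ that vanishes outside $E$. The density $Z$ of Lemma 1 then vanishes outside the open set
$$U=\{(G_j)_{j\le D}:(G_jt_j)_{j\le D}\in E\text{ for some unit vectors }t_j\}.$$
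Lemma 2 applies, and since $D\le M$,
$$\Lambda=4^{q/(q-1)}D\,(2DM^2)^{1/(q-1)}\le32DM^{6/q}.$$
For large $M$, the $K$ matrices contain $\lceil4L\rceil$ disjoint samples of the size required by Lemma 2. They all fail with probability at most $(3/4)^{4L}\le1/M$. ∎

### A.3 Interpolation within a block

Let $\mathbb S$ be the sphere used in Section 3.1, either $\mathbb S^{J-1}$ or $\mathbb S^J$. The following lemma combines Taylor truncation, as in Cotter et al. (2011), with the sampling argument of Cohen et al. (2013).

**Lemma 3.** *Let $(t_a,b_a)_{a\le T}$ be independent and uniform on $\mathbb S\times[0,2\pi]$. Except with probability $pM^{-4}$, every $(t,b)\in\mathbb S\times[0,2\pi]$ admits $c\in\mathbb R^T$ with $|c|\le1$ such that, for all vectors $u$,*
$$\Big|\cos(t^\top u+b)-\sum_ac_a\cos(t_a^\top u+b_a)\Big|\le(1+\sqrt{2p})\min\{1,(e|u|/m)^m\}.$$

*Proof.* Let $\mathcal P$ be the space of functions $P_1(t)\cos b+P_2(t)\sin b$, where $P_1,P_2$ are polynomials of degree less than $m$. Its dimension $p'$ is at most $p$. Let $\mathbf e(t,b)\in\mathbb R^{p'}$ list an orthonormal basis for the uniform measure.

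The space $\mathcal P$ is invariant under rotations of $t$ and shifts of $b$. Hence $|\mathbf e(t,b)|^2$ is constant, and it equals its mean $p'$. By (F3),
$$\widehat\Sigma=T^{-1}\sum_a\mathbf e(t_a,b_a)\mathbf e(t_a,b_a)^\top\succeq I/2$$
except with probability $pM^{-4}$.

On this event, set $c_a=T^{-1}\mathbf e(t_a,b_a)^\top\widehat\Sigma^{-1}\mathbf e(t,b)$. Then $\sum_ac_aP(t_a,b_a)=P(t,b)$ for every $P\in\mathcal P$. Also $|c|^2\le2p/T\le1$, so $\|c\|_1\le\sqrt{2p}$. This gives the bound with $1$ in the minimum.

For the other bound, apply the interpolation identity to
$$P(t,b)=\operatorname{Re}\Big(e^{ib}\sum_{j<m}\frac{(it^\top u)^j}{j!}\Big).$$
This function lies in $\mathcal P$ and is uniformly within $|u|^m/m!\le(e|u|/m)^m$ of $\cos(t^\top u+b)$. ∎

### A.4 Proof of Theorem 1

**Step 1: the number of features.** Note that $h_0\le h\le L$. From (2), $m=O(AL/\log h)$ and $(J+1+m)/m=O(q^8)$. Hence
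$$\log p\le\log2+m\log\frac{e(J+1+m)}m=O(AL\varphi(h)).$$
Since $L\varphi(h)\ge L/\log L$, powers of $L$ are absorbed in $M^{O(\varphi(h))}$, and so is $M^{6/q}$. Thus $D'\le DM^{C\varphi(h)}$. For large $h_0$, we also have $p\le M$ and $K\le M^2$.

**Step 2: a good tuple inside the blocks.** Let $\mathcal S=\{1\}$ for the Gaussian kernel, and $\mathcal S=[0,s_M]$ otherwise. Let $\mathrm{OPT}'$ be the value (1) after each pool scale $\sigma$ is replaced by $\min(\sigma,s_M)$. Then $\mathrm{OPT}'=\mathrm{OPT}$ except with probability $1/M$. Put
$$r_*=\inf\{r:\mathbb P(\mathrm{OPT}'\le r)\ge1/M\},$$
so that $\mathbb P(\mathrm{OPT}'\le r_*)\ge1/M$ and $\mathbb P(\mathrm{OPT}'<r_*)\le1/M$.

Let $E$ be the set of $(g_1,\dots,g_D)$ for which there exist $\sigma_j\in\mathcal S$, phases $b_j$ and $F\in\mathcal F$ such that the features $\eta_j=(\sigma_jg_j,b_j)$ satisfy
$$\Phi\big(F(z_{\eta_1},\dots,z_{\eta_D})\big)+\mathrm{pen}(F)<r_*+\tfrac12M^{-A}.\tag{3}$$
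For fixed $F,\sigma_j,b_j$, the left side is continuous in $(g_j)$ by dominated convergence. So $E$ is open. The Gaussian vectors of the pool contain a tuple in $E$ whenever $\mathrm{OPT}'\le r_*$.

By Theorem 2, except with probability $1/M$, inequality (3) holds with $g_j=G_{l_j}t_j$ for distinct $l_j$ and unit $t_j$. Fix the corresponding $F$ and $\eta_j$.

**Step 3: the matrix $W$.** Write $\widetilde G_l=G_l$ in the Gaussian case and $\widetilde G_l=s_M[G_l,0]$ otherwise. Every point of the unit ball of $\mathbb R^J$ is the projection of a point of $\mathbb S^J$. So in both cases, the frequency of $\eta_j$ equals $\widetilde G_{l_j}t_j'$ for some $t_j'\in\mathbb S$.

Lemma 3 holds in all blocks except with probability $KpM^{-4}\le1/M$. Let row $j$ of $W$ contain the coefficients for $(t_j',b_j)$ in block $l_j$, and zeros elsewhere. The rows have disjoint supports and norms at most one, so $\|W\|_{\mathrm{op}}\le1$. Define
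$$\Delta(x)=\max_{l\le K}\min\{1,(e|\widetilde G_l^\top x|/m)^m\}.$$
Applying Lemma 3 with $u=\widetilde G_{l_j}^\top x$ and integrating gives, for every $\mathbb Q$,
$$\max_j\big|z_{\eta_j}(\mathbb Q)-(Wz_\Omega(\mathbb Q))_j\big|\le\sqrt2\,(1+\sqrt{2p})\int\Delta\,d\mathbb Q.\tag{4}$$

**Step 4: the error.** For fixed $|x|\le R$, we have $G_l^\top x\sim\mathcal N(0,|x|^2I_J)$. By (F4), $\max_l|\widetilde G_l^\top x|\le2s_MR\sqrt J$ except with probability $Ke^{-J/2}$. For large $h_0$,
$$\frac{2e\,s_MR\sqrt J}{m}\le\frac{6e\,q^{9/2}}{\sqrt h}\le h^{-1/3},\qquad h^{-m/3}\le M^{-2A-2}.$$
Therefore
$$\mathbb E\Delta(x)^2\le M^{-4A-4}+M^{2-4q^7}\le2M^{-4A-4}.$$

Let $\bar\rho=\mathbb E\,\mathbb Q$ be the mean measure of the input. By Markov's inequality, $\int\Delta^2d\bar\rho\le2M^{-4A-3}$ except with probability $1/M$. On this event, (4), Jensen's inequality and Assumption 1 give
$$\|F(z_{\eta_1},\dots,z_{\eta_D})-F\circ Wz_\Omega\|\le2(1+\sqrt{2M})\,M^{-A-3/2}\le\tfrac12M^{-A}.$$
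Together with (3), this yields $\Phi(F\circ Wz_\Omega)+\mathrm{pen}(F)\le r_*+M^{-A}$. Outside the two exceptional pool events in Step 2, $r_*\le\mathrm{OPT}$. The five exceptional events have total probability at most $5/M$. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $\Phi=\sqrt{\mathcal R}$, linear heads and no penalty. The zero predictor gives $\mathrm{OPT}\le1$. On the event of the theorem,
$$\inf_w\mathcal R(w^\top z_\Omega)\le\mathrm{OPT}^2+3/M\le\mathcal R(\widehat f)+3/M.$$
Off that event, the infimum is at most $1$. Its expectation is therefore at most $\mathbb E\mathcal R(\widehat f)+8/M$.

It remains to bound the estimation error given the features. We recall the argument of Forster and Warmuth. Fit least squares to all $n+1$ points, with fitted values $\hat y_j$ and leverages $\ell_j\in[0,1]$. When point $j$ is the test point, the prediction error is
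$$(1-\ell_j)(y_j-\hat y_j)+\ell_j(2-\ell_j)y_j.$$
Since $(1-\ell_j)^2+\ell_j(2-\ell_j)=1$, Cauchy–Schwarz bounds its square by $(y_j-\hat y_j)^2+2\ell_j$. Now average over $j$ and use exchangeability and $\sum_j\ell_j\le D'$. The expected risk is at most $\inf_w\mathcal R(w^\top z_\Omega)+2D'/(n+1)$. ∎

*Proof of Corollary 2.* The minimum in the statement is at most $1$, so it is attained with $|\beta|\le\lambda^{-1/2}\le M^A$. Apply Theorem 1 to the heads $u\mapsto D^{-1/2}\beta^\top u$ with such $\beta$, and with penalty $\lambda|\beta|^2$.

The vector $\beta'=\sqrt\gamma\,W^\top\beta$ represents the resulting predictor on $D'^{-1/2}z_\Omega$, and $(\lambda/\gamma)|\beta'|^2\le\lambda|\beta|^2$. On the exceptional event, use $\beta'=0$. The claim follows from (F5) with $\rho=\sqrt2$ and parameter $\lambda/\gamma$. ∎

### A.6 Proof of Proposition 3

Let $\varepsilon=L^2/M$. Let $y$ be uniform on $\{0,1\}$, and let $\xi$ be independent and uniform on $\{\pm1/(2\sqrt d)\}^d$. On $\mathbb R^{1+d}$, define
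$$\mathbb Q=\varepsilon y\,\delta_0+\tfrac12(1-\varepsilon y)\big(\delta_{(1/2,\,\xi)}+\delta_{(-1/2,\,\xi)}\big).$$
For $\omega=(\omega_0,\omega')$ and $\chi=\cos(\omega_0/2)$,
$$z_\eta(\mathbb Q)/\sqrt2=\varepsilon y\cos b+(1-\varepsilon y)\,\chi\cos(\omega'^\top\xi+b).$$
There are absolute constants $c_1,c_2>0$ with $c_1u\le\mathbb P(|\chi|\le u)\le c_2u$ for $0\le u\le1$.

**Part 1.** Except with probability $(1-L/M)^M\le1/M$, some pool feature has $|\chi|\le3L/(c_1M)$ and $\cos b\ge1/2$. Then $z_\eta/(\sqrt2\,\varepsilon\cos b)$ is within $6/(c_1L)$ of $y$, and its weight is at most $M$.

**Part 2.** Fix $M$ and take $n_0=\lfloor M/L^3\rfloor$ independent features. Given the features, consider the covariance matrix of the variables $\cos(\omega_j'^\top\xi+b_j)$. It is determined by
$$\mathbb E_\xi e^{iv^\top\xi}=\prod_i\cos\big(v_i/(2\sqrt d)\big)$$
at $v=\omega_j'$ and $v=\omega_j'\pm\omega_l'$.

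By the law of large numbers, as $d\to\infty$ this matrix converges in probability to the covariance matrix of the variables $\cos(\zeta_j/2+b_j)$, with $\zeta_j$ independent standard normals. The limit is diagonal, with entries at least $(1-e^{-1/4})^2/2>1/50$. Fix $d$ so large that the matrix is $\succeq I/50$ with probability at least $1-1/L$. Also,
$$\mathbb P\Big(50\varepsilon^2\sum_j\chi_j^{-2}\ge1\Big)\le n_0\,\mathbb E\min\{1,50\varepsilon^2\chi^{-2}\}=O(n_0\varepsilon)=O(1/L).$$

Work outside these two exceptional events. Any linear combination of the features has the form $\varepsilon y\alpha+(1-\varepsilon y)B(\xi)$, where
$$\alpha=\sum_jw_j\cos b_j,\qquad B(\xi)=\sum_jw_j\chi_j\cos(\omega_j'^\top\xi+b_j).$$
Put $\beta=(\mathbb EB^2)^{1/2}$. Then $\beta^2\ge\sum_jw_j^2\chi_j^2/50$, so Cauchy–Schwarz gives $\varepsilon|\alpha|\le\beta$. The risk is therefore at least
$$\tfrac12\beta^2+\tfrac12(1-2\beta)_+^2\ge\tfrac1{10}.\qquad∎$$

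### A.7 Proof of Theorem 4

We construct many orthonormal responses, each of which is well approximated by an average of selected features. The averaging step is Maurey's sampling argument. The final dimension count is classical (Barron, 1993; Kamath et al., 2020).

**The problems.** In this subsection, put
$$m=4\Big\lfloor\frac L{4\log h}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log h}{12}\Big\rfloor,\qquad d=mr,\qquad D=256\cdot320^m.$$
For large $h_0$, we have $L/(2\log h)\le m\le L/\log h$, $mr\le L/12$, $D\le M^{1/4}$, and
$$r^m\ge8D\,M^{\varphi(h)/5}.\tag{5}$$

Index the coordinates by pairs $(j,i)$ with $j\le m$ and $i\le r$. For $\tau\in\{1,\dots,r\}^m$ and $\epsilon=\pm1$, let $P_\tau^\epsilon$ be the law of
$$\frac R{\sqrt m}\sum_{j=1}^m\xi_je_{j,\tau_j},$$
where $\xi$ is uniform on the sign vectors with $\prod_j\xi_j=\epsilon$. Draw independent uniform signs $(y_\tau)$ and set $\mathbb Q=r^{-m}\sum_\tau P_\tau^{y_\tau}$. In problem $\tau$, the response is $y_\tau$.

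**Useful features.** For $\omega=\sigma g$, put $a=\sigma R/\sqrt m$. Since $4$ divides $m$, the characteristic function of $P_\tau^\epsilon$ at $\omega$ is
$$\prod_j\cos(ag_{j,\tau_j})+\epsilon\prod_j\sin(ag_{j,\tau_j}).$$

By symmetry, it suffices to treat $\tau_*=(1,\dots,1)$. Let $A_+$ be the event that $\sigma\in[s,2s]$, that $\cos b\ge1/2$, and that for every $j$,
$$g_{j,1}\in[\sqrt r,\sqrt r+1],\qquad|g_{j,i}|\le1\quad(i>1).$$
Define $A_-$ in the same way with $g_{1,1}$ replaced by $-g_{1,1}$. Each group $j$ meets its conditions with probability at least $e^{-1-2r}e^{-(r-1)}=e^{-3r}$. Hence
$$\mathbb P(A_\pm)\ge\tfrac13M^{-1/4}e^{-3mr}\ge\tfrac13M^{-1/2}.$$
By Chebyshev's inequality, the pool contains at least $D/2$ features of each type with probability at least $7/8$.

Put $a_*=sR/\sqrt m$. On $A_\pm$, we have $a_*\le a\le2a_*$ and $a^2\le8(\log h)/h$. Thus $|ag_{j,i}|\le2a\sqrt r\le1$ for large $h_0$, and every $\cos(ag_{j,i})$ is at least $1/2$. Summing the characteristic functions over $\tau$ gives
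$$z_\eta(\mathbb Q)=c_\eta\Big(1+\sum_\tau y_\tau v_\eta(\tau)\Big),$$
where
$$c_\eta=\sqrt2\cos b\prod_j\Big(\frac1r\sum_i\cos(ag_{j,i})\Big)\ge2^{-m-1},\qquad v_\eta(\tau)=\prod_j\frac{\sin(ag_{j,\tau_j})}{\sum_i\cos(ag_{j,i})}.$$

The coordinates with $i>1$ are conditionally symmetric in sign. So $\mathbb E[v_\eta\mid A_\pm]=\pm\Theta e_{\tau_*}$ for a number $\Theta$. Using $u/2\le\sin u\le u$ on $[0,1]$ and $\sum_ig_{j,i}^2\le5r$, we obtain
$$\Theta\ge\Big(\frac{a_*}{2\sqrt r}\Big)^m,\qquad|v_\eta|^2\le\Big(\frac{20a^2}r\Big)^m\le320^m\Theta^2.$$

**Part 1.** Take the first $D/2$ features of each type, and let $\epsilon_\eta=\pm1$ record the type. Given the types of all pool features, the chosen ones are independent with the corresponding conditional laws. Define
$$f=\frac1{D\Theta}\sum_\eta\frac{\epsilon_\eta z_\eta}{c_\eta}.$$
The constant terms cancel. Since the $y_\tau$ are orthonormal,
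$$\mathcal R(f)=\Big|\frac1{D\Theta}\sum_\eta\epsilon_\eta v_\eta-e_{\tau_*}\Big|^2.$$
Its conditional expectation is at most $320^m/D=1/256$. So $\mathcal R(f)\le1/32$ with conditional probability at least $7/8$, and with overall probability at least $3/4$. The weights satisfy
$$\|w\|_1\le\frac{2^{m+1}}\Theta\le2\Big(\frac{16mr}{(sR)^2}\Big)^{m/2}\le2(2h)^{m/2}\le M.$$
Replacing $\mathbb Q$ by the empirical measure of $N\ge M^3$ independent draws adds a variance of at most $2\|w\|_1^2/N\le1/32$.

**Part 2.** Let $\Pi$ be the orthogonal projection onto $V$ in $L^2$ of the joint law of the signs and the input. By Bessel's inequality and (5), with $c=1/5$,
$$\sum_\tau\|\Pi y_\tau\|^2\le\dim V\le r^m/8.$$
Some $\tau$ therefore has $\mathbb E\|\Pi y_\tau\|^2\le1/8$. By Markov's inequality, with probability at least $3/4$,
$$\inf_{f\in V}\mathcal R(f)=1-\|\Pi y_\tau\|^2\ge1/2.$$
The same argument applies when the input is a bag. ∎

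### A.8 Proof of Theorem 5

Theorem 1 with $A=1$ gives $\Gamma(M,R)\le M^{C\varphi(h)}$ whenever $h=L/(s_MR)^2\ge h_0$.

Under the hypotheses of Theorem 4, its two events occur together with probability at least $1/2$ for some problem. The inequality in Definition 1 then fails, since $2^{-1/2}>1/4+1/M$. Thus $\Gamma(M,R)\ge M^{c\varphi(h)}$ with $h=L/(sR)^2$.

**Part 1.** Take $s=s_M=1$ to obtain the two bounds. If $R_M^2=o(L)$, then $h\to\infty$ and the upper bound is $M^{o(1)}$.

Otherwise, there is a constant $h_1\ge h_0$ with $R_M^2\ge L/h_1$ for infinitely many $M$. The gap is nondecreasing in $R$. Hence $\Gamma(M,R_M)\ge M^{c\varphi(h_1)}$ for all large such $M$.

**Part 2.** The function $\psi$ extends to an entire function if and only if $\mathbb Ee^{t\sigma^2}<\infty$ for all $t>0$. Sufficiency is immediate. For necessity, monotone convergence gives $\psi^{(j)}(0)=\mathbb E(-\sigma^2/2)^j$, so the Taylor series at $-2t$ sums to $\mathbb Ee^{t\sigma^2}$.

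If all these moments are finite, Markov's inequality gives
$$s_M^2\le\max\Big\{1,\ \frac{2L+\log\mathbb Ee^{t\sigma^2}}t\Big\}\qquad\text{for every }t>0.$$
Hence $s_M^2=o(L)$ and $\Gamma(M,R)\le M^{o(1)}$.

Now suppose that $\mathbb Ee^{t\sigma^2}=\infty$ for some $t>0$. Then $\mathbb P(s\le\sigma\le2s)\ge e^{-8ts^2}$ for infinitely many $s\in\{1,2,4,\dots\}$, since otherwise summing over these intervals would give a finite expectation.

Put $h_1=\max\{h_0,32t\}$, and for each such $s$ take $M=\lceil e^{h_1s^2R^2}\rceil$. Then $M^{-1/4}\le e^{-8ts^2}$ and $h_1\le L/(sR)^2\le2h_1$. Theorem 4 gives $\Gamma(M,R)\ge M^{c\varphi(2h_1)}$ along this unbounded sequence. ∎
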